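\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ups}{\upsilon}
\newcommand{\tu}{\tilde u}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\argmax}{\operatorname*{argmax}}

\title{A note on short proofs for critical dimensions\\
in profile semiparametric estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives short, self-contained proofs of the two theorems of \citet{A}
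on profile M-estimators of dimension $p_n$ with sample size $n$. The first
shows that without a smooth Hessian the Fisher expansion can require
$p_n^3/n\to0$. The second treats a target of dimension $p_n/2$, for which the
Fisher expansion holds if $p_n^2/n\to0$, while the Wilks expansion holds if and
only if $p_n^3/n\to0$. We derive both from one inequality, obtained by
completing a square. Two assertions in the original statements are false as
printed. We show this and prove their corrected forms.
\end{abstract}

\noindent\emph{AMS 2000 Subject Classification:} Primary 62F10. Secondary 62F25, 62H12

\section{Introduction}

Our aim is to simplify the arguments by which \citet{A} determined critical
dimensions in profile M-estimation. Let $\LL$ be a random contrast on
$\R^{p_n}$. Write its argument as $\ups=(\theta,\eta)$, where the target
$\theta=\Pi\ups$ consists of the first $m$ coordinates. The profile contrast,
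the profile estimator and the true point are
\[
\breve L(\theta)=\max_\eta\LL(\theta,\eta),\qquad
\tilde\theta=\argmax_\theta\breve L(\theta),\qquad
\ups^*=(\theta^*,\eta^*)=\argmax_\ups\E\LL(\ups).
\]
With the efficient information $\breve D^2$ and the standardized efficient
score $\breve\xi$, put
\[
F_n=\|\breve D(\tilde\theta-\theta^*)-\breve\xi\|,\qquad
W_n=2\{\breve L(\tilde\theta)-\breve L(\theta^*)\}-\|\breve\xi\|^2 .
\]
The \emph{Fisher theorem} is the statement $F_n\to0$ and the \emph{Wilks
phenomenon} is the statement $W_n\to0$, both in probability. \citet{AS} bound
$F_n$ by a spread $\diamondsuit$, and $|W_n|$ essentially by
$\sqrt m\,\diamondsuit$. In regular models $\diamondsuit$ has order
$p_n/\sqrt n$.

These bounds raise two questions. Can the smoothness assumed of $\E\LL$ be
relaxed? And can the factor $\sqrt m$ be dropped? \citet{A} answers both in the
negative, by two examples analyzed in his Theorems 2.3 and 2.4. These are the
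results of that paper, and they appear below as Theorems \ref{th:smooth} and
\ref{th:wilks}. His Theorem 2.2 quotes the upper bounds of \citet{AS}; we
neither use nor reprove it.

The original proofs are the only ones we know. The first uses localization and
bracketing, an expansion of the contrast, and separate events for the critical
and the supercritical regime. The second uses third derivatives of a cut-off,
the score equation and a large deviation theorem from \citet{AS}. It then solves
an auxiliary cubic optimization problem and expands its value to sixth order.
Here we only compare the contrast at its maximizer with the contrast at one
explicit point; see \eqref{eq:basic}. In particular, the Wilks error is trapped
between a single value of the cubic term and the supremum of that term, so the
maximizer never has to be computed. From probability theory we need only
Markov's inequality and the weak law of large numbers.

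The two models are Andresen's, and so is the idea of rounding a coordinate away
from zero in Section \ref{sec:proof1}. Comparisons like \eqref{eq:basic} are
known in M-estimation as basic inequalities \citep{vdG}, and a localized one
occurs in Andresen's proof of his first claim. The quantity $M$ in
\eqref{eq:basic} is, up to signs, an envelope in the sense of \citet{M}. The
Lipschitz step in Section \ref{sec:fisher} is the usual stability argument under
quadratic growth \citep{BS}. General expansions for smooth perturbed convex
problems are given by \citet{S25}. For the limits of the chi-square
approximation in specific likelihood models see \citet{P}, \citet{HMZX} and
\citet{CPZ}.

Two assertions of \citet{A} cannot be proved as printed.
\begin{enumerate}
\item The last claim of his Theorem 2.3, that $F_n\to\infty$ when
$p_n^3/n\to\infty$, is false in the printed model (Remark \ref{rem:false}). We
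prove it after deleting one hyperplane from the construction. The other claims
are proved for both versions of the model.
\item In his Theorem 2.4 the order $o(p_n/\sqrt n)$ of the spread must read
$O(p_n/\sqrt n)$ (Remark \ref{rem:O}).
\end{enumerate}

\section{The results of \citet{A}}\label{sec:results}

Both examples have the form
\begin{equation}\label{eq:model}
\LL(\ups)=nX^\top\ups-\frac n2\|\ups\|^2+\kappa\,n f(\ups)\|\ups\|^3,
\qquad X\sim N(0,n^{-1}I_{p_n}),
\end{equation}
with $\kappa=1$ or $\kappa=1/3$. The function $f$ is deterministic, upper
semicontinuous and smooth near $0$, and it satisfies
\begin{equation}\label{eq:f}
|f|\le1,\qquad f(\ups)=0\quad\text{if }\|\ups\|>2\sqrt{p_n/n}.
\end{equation}
So $\LL$ attains its maximum, and $\tilde\ups=(\tilde\theta,\tilde\eta)$ denotes
any measurable choice of maximizer. We consider only $n\ge20p_n$. Under the
standing assumption $p_n^2/n\to0$ of \citet{A}, this holds for all large $n$.
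We often write $p=p_n$, and we put
\[
\beta_n=\sqrt{p_n^3/n}.
\]

By \eqref{eq:f},
\begin{equation}\label{eq:global}
-\E\LL(\ups)\ge\bigl(1/2-2\sqrt{p/n}\bigr)\,n\|\ups\|^2\ge n\|\ups\|^2/20 .
\end{equation}
Hence $\ups^*=0$. The matrices $\DD^2=-\nabla^2\E\LL(0)$ and
$\VV^2=\operatorname{Cov}\nabla\LL(0)$ both equal $nI_p$. Target and nuisance
are therefore orthogonal, and
\[
\breve D=\sqrt n\,I_m,\qquad\breve\xi=\sqrt n\,\Pi X.
\]
Let $\zeta=\LL-\E\LL$ and $\Upsilon_\circ(r)=\{\ups:\sqrt n\|\ups\|\le r\}$.
In this setting the conditions of \citet{AS} take the following form.

\begin{description}
\item[$(\LL_0)$] For $r\le r_0$ and $\ups\in\Upsilon_\circ(r)$,
$\|n^{-1}\nabla^2\E\LL(\ups)+I_p\|\le\delta(r)$ in operator norm. This implies
the blockwise version $(\breve\LL_0)$ displayed in \citet{A}.
\item[$(\EE\DD)$, $(\EE r)$] For unit vectors $\gamma$ and $|\mu|\le\mathtt g$,
\[
\log\E\exp\{\mu\gamma^\top\nabla\zeta(\ups)/\sqrt n\}\le\nu^2\mu^2/2,
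\]
at $\ups=0$ and at every $\ups$, respectively.
\item[$(\EE\DD_1)$] For some $\omega\le1/2$, the same bound holds on
$\Upsilon_\circ(r_0)$ with $\nabla\zeta(\ups)$ replaced by
$\{\nabla\zeta(\ups)-\nabla\zeta(\ups')\}/(\omega\sqrt n\|\ups-\ups'\|)$.
\item[$(\LL r)$] For $r>r_0$ there is $\mathtt b(r)>0$ with
$-\E\LL(\ups)\ge\mathtt b(r)\,n\|\ups\|^2$ on $\Upsilon_\circ(r)$.
\item[$(\mathcal I)$] $\VV^2$ is at most a constant multiple of $\DD^2$, and the
normalized off-diagonal block of $\DD^2$ has norm $\rho<1$.
\end{description}

All but the first are automatic. The gradient $\nabla\zeta=nX$ is Gaussian and
does not depend on $\ups$. So the moment conditions hold with $\nu=1$,
$\mathtt g=\infty$ and $\omega=n^{-1/2}$. Condition $(\LL r)$ is
\eqref{eq:global}, and $(\mathcal I)$ holds with $\rho=0$. With these constants
the spread is
\begin{equation}\label{eq:spread}
\diamondsuit(r,x)=\Bigl(8\delta(r)+6\sqrt{2(x+2p+2m)/n}\Bigr)\,r .
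\end{equation}

We now state the inequality behind both proofs. Rescale by
\[
u=\sqrt n\,\ups,\qquad\tu=\sqrt n\,\tilde\ups,\qquad Z=\sqrt n\,X,\qquad
g(u)=\kappa f(u/\sqrt n)\,\frac{\|u\|^3}{\sqrt n}.
\]
Then $Z$ is standard normal and $F_n=\|\Pi(\tu-Z)\|$. The function $g$ vanishes
outside the ball $B=\{\|u\|\le2\sqrt p\}$, and $|g|\le8\kappa\beta_n$.
Completing the square gives
\begin{equation}\label{eq:square}
\LL(\ups)=\tfrac12\|Z\|^2+g(u)-\tfrac12\|u-Z\|^2 .
\end{equation}
Since $\tu$ maximizes the right-hand side,
\begin{equation}\label{eq:basic}
M:=g(\tu)-\tfrac12\|\tu-Z\|^2\;\ge\;g(w)-\tfrac12\|w-Z\|^2
\qquad\text{for every }w\in\R^p .
\end{equation}
The choice $w=Z$ yields, for every value of $Z$,
\begin{equation}\label{eq:crude}
F_n^2\le\|\tu-Z\|^2\le2\{g(\tu)-g(Z)\}\le32\beta_n .
\end{equation}

\subsection{Critical smoothness}

The first example replaces $(\LL_0)$ by a condition of \citet{S12}, which
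controls the values of $\E\LL$ but not its Hessian.
\begin{description}
\item[$(\LL_0)'$] For $r\le r_0$ and $\ups\in\Upsilon_\circ(r)$,
$\bigl|\E\LL(\ups)+n\|\ups\|^2/2\bigr|\le\delta(r)\,n\|\ups\|^2$.
\end{description}

Take $m=1$ and $\kappa=1$. Let $J=\ZZ$, which is the printed model, or
$J=\ZZ\setminus\{0\}$. Put $h=\sqrt{\beta_n}/2$ and
\[
\mathcal S=\bigl\{\ups:\ \sqrt n\,\ups_1\in hJ,\ \ \sqrt n\|\ups\|\le\sqrt{2p}+h\bigr\}.
\]
Let $f$ be any smooth function with $|f|\le1$ such that $f=1$ on $\mathcal S$,
and $f(\ups)=0$ whenever $\dist(\ups,\mathcal S)\ge1/n$. The bound $|f|\le1$
says exactly that $(\LL_0)'$ holds for all $r$ with $\delta(r)=r/\sqrt n$, the
value specified in \citet{A}. Since $n\ge20p$, both $h$ and $n^{-1/2}$ are at
most $\sqrt p/4$. As $\sqrt2+1/2<2$, this gives \eqref{eq:f}.

\begin{theorem}\label{th:smooth}
In this model $F_n=\sqrt n\,|\tilde\ups_1-X_1|$ behaves as follows.
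\begin{enumerate}
\item[(i)] If $\beta_n\to0$, then $F_n\to0$ uniformly in $X$.
\item[(ii)] If $\beta_n\to(6c)^2$ with $c>0$, then there is $\alpha>0$ such
that, for every $n\ge20p_n$, with probability greater than $\alpha$,
\begin{equation}\label{eq:lower}
F_n\ge\tfrac16\beta_n^{1/2}-n^{-1/2}.
\end{equation}
The right-hand side tends to $c$.
\item[(iii)] If $\beta_n\to\infty$ and $J=\ZZ\setminus\{0\}$, then
$F_n\to\infty$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}
\citet{A} states (ii) for those $n$ with
$2^{-1/6}(2^{1/3}-1)\ge\frac12(p_n/n)^{1/4}$. This forces $n>21p_n$, so all such
$n$ are covered.
\end{remark}

\subsection{Difference between Wilks and Fisher}

In the second example $p_n=2m$ and $\kappa=1/3$. Fix $\ell>0$ and a smooth
probability density $K$ with support $[-1,1]$. For $t\ge0$ put
\[
\psi(t)=\int_{|s|\ge1}K(t-s)\,ds=\int_{-1}^{t-1}K(s)\,ds .
\]
Then $\psi$ vanishes at $0$ together with all its derivatives, $0<\psi(t)\le1$
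for $t>0$, and $\psi(t)=1$ for $t\ge2$. The cut-off is
\begin{equation}\label{eq:cutoff}
f(\ups)=\psi\bigl(\ell\sqrt{n/p}\,\|\Pi\ups\|\bigr)\,
\mathbf 1\bigl\{\|\ups\|\le2\sqrt{p/n}\bigr\}.
\end{equation}
As in \citet{A}, the local radius is $r_0=2\sqrt p$, and derivatives on the
boundary of $\Upsilon_\circ(r_0)$ are taken from the inside. Let
$\tilde\ups_{\theta^*}$ maximize $\LL$ subject to $\theta=\theta^*$. The letter
$C$ denotes constants that depend only on $\ell$ and $K$.

\begin{remark}
Formula \eqref{eq:cutoff} is the mollified indicator (2.5) of \citet{A}, with
$\ell$ for his $L$. We read the mollification as acting on $\|\Pi\ups\|$, and the
sign ``$\le$'' in his integrand as ``$\ge$''. This gives the values he
prescribes: $f=0$ where $\theta=0$, and $f=1$ on the part of the ball where
$\|\theta\|\ge(2/\ell)\sqrt{p/n}$.
\end{remark}

\begin{theorem}\label{th:wilks}
For the model \eqref{eq:model}, \eqref{eq:cutoff} the following hold.
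\begin{enumerate}
\item[(i)] All conditions of Section \ref{sec:results} are met, with
$\delta(r)=Cr/\sqrt n$. Thus $\diamondsuit(r_0,x)=O(p_n/\sqrt n)$ for fixed $x$.
Both $\tilde\ups$ and $\tilde\ups_{\theta^*}$ lie in $\Upsilon_\circ(r_0)$ with
probability at least $1-e^{-p_n/2}$.
\item[(ii)] If $p_n^2/n\to0$, then $F_n\to0$ in probability.
\item[(iii)] $W_n\to0$ in probability if and only if $p_n^3/n\to0$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{th:smooth}}\label{sec:proof1}

Claim (i) is \eqref{eq:crude}. For the other two we show that \eqref{eq:lower}
holds on the event
\[
A_n=\bigl\{\sqrt p/2<\|Z\|<\sqrt{2p},\quad\dist(Z_1,hJ)>h/3\bigr\}.
\]
Obtain $w$ from $Z$ by rounding $Z_1$ away from zero to the next nonzero multiple
of $h$. Then $\|w-Z\|\le h$ and $\|Z\|\le\|w\|\le\sqrt{2p}+h$. So
$w/\sqrt n\in\mathcal S$, and
\[
g(w)\ge\|Z\|^3/\sqrt n>\beta_n/8=h^2/2 .
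\]
Now \eqref{eq:basic} gives $g(\tu)>0$, which forces $\dist(\tu_1,hJ)<n^{-1/2}$.
Hence $F_n=|\tu_1-Z_1|>h/3-n^{-1/2}$, and this is \eqref{eq:lower}.

In both (ii) and (iii) we have $p^3=n\beta_n^2\to\infty$. By the law of large
numbers, the first requirement in $A_n$ has probability tending to one.

In case (iii) the second requirement holds if $|Z_1|<2h/3$. Since $h\to\infty$,
we get $\P(A_n)\to1$, and the right-hand side of \eqref{eq:lower} diverges.

In case (ii) it holds if $h/3<Z_1<2h/3$. Since $h\to3c$, we get
$\liminf\P(A_n)\ge\P(c<Z_1<2c)>0$. Also, each $\P(A_n)$ is positive. Indeed, the
interval $(\sqrt p/2,\sqrt{2p})$ is longer than $h$ and so contains an odd
multiple $t$ of $h/2$, and $A_n$ occurs whenever $Z$ is close to $(t,0,\dots,0)$.
Thus $\alpha=\frac12\inf_n\P(A_n)$ is positive, which proves (ii). \qed

\begin{remark}\label{rem:false}
For $J=\ZZ$, claim (iii) fails for every admissible $f$. Let $\beta_n\to\infty$
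and $p_n^2/n\to0$, for instance $p_n=\lfloor n^{2/5}\rfloor$. With probability
tending to one $\|Z\|^2\le2p$, and then $w=(0,Z_2,\dots,Z_p)$ satisfies
$w/\sqrt n\in\mathcal S$. The function $\min(\|u\|,2\sqrt p)^3/\sqrt n$ dominates
$g$, agrees with $g$ at $w$, and has Lipschitz constant $12p/\sqrt n$. So
\eqref{eq:basic} gives
\[
\|\tu-Z\|^2-Z_1^2\le\frac{24p}{\sqrt n}\|\tu-w\|
\le\frac{24p}{\sqrt n}\bigl(\|\tu-Z\|+|Z_1|\bigr).
\]
Therefore $F_n\le|Z_1|+24p/\sqrt n$, which is bounded in probability. The
original argument bounds $F_n$ from below by the distance to the outward-rounded
point, where the distance to the nearest hyperplane is needed.
\end{remark}

\subsection{Proof of Theorem \ref{th:wilks}}

In this model $g\ge0$, and $g(u)=0$ if $\Pi u=0$. By \eqref{eq:square}, the
maximum of $\LL$ subject to $\theta=0$ is attained at the orthogonal projection
of $Z$ on the nuisance coordinates. Thus
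\begin{equation}\label{eq:null}
\sqrt n\,\|\tilde\ups_{\theta^*}\|\le\|Z\|,\qquad
\breve L(\theta^*)=\tfrac12\|Z\|^2-\tfrac12\|\Pi Z\|^2 .
\end{equation}

\subsubsection{Condition $(\LL_0)$}

On $B$ we have $\sqrt n\,g(u)=a(u)\|u\|^3/3$, where $a(u)=\psi(t)$ and
$t=\ell\|\Pi u\|/\sqrt p$. The function $a$ is smooth because $\psi$ is flat at
$0$, and $\|\nabla a\|\le C/\sqrt p$. Each eigenvalue of $\nabla^2a$ is
$\ell^2/p$ times one of $\psi''(t)$, $\psi'(t)/t$ and $0$. Since
$|\psi'(t)|\le t\sup|\psi''|$, we get $\|\nabla^2a\|\le C/p$. The product rule
gives, on $B$,
\begin{align}
\sqrt n\,\|\nabla g(u)\|&\le\|u\|^2+C\|u\|^3/\sqrt p\le Cp,\label{eq:lip}\\
\sqrt n\,\|\nabla^2g(u)\|&\le2\|u\|+C\|u\|^2/\sqrt p+C\|u\|^3/p\le C\|u\|.\notag
\end{align}
As $n^{-1}\nabla^2\E\LL(\ups)+I_p=\nabla^2g(u)$, the second line is $(\LL_0)$
with $\delta(r)=Cr/\sqrt n$. The order of the spread follows from
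\eqref{eq:spread}.

\subsubsection{Fisher theorem}\label{sec:fisher}

By Markov's inequality,
\[
\P(Z\notin B)\le e^{-p}\,\E e^{\|Z\|^2/4}=e^{-p}2^{p/2}\le e^{-p/2}.
\]
Suppose $Z\in B$. By \eqref{eq:crude}, either $\tu=Z$ or $g(\tu)>g(Z)\ge0$. In
both cases $\tu\in B$. Together with \eqref{eq:null}, this completes (i).

As $B$ is convex, \eqref{eq:crude} and \eqref{eq:lip} now give
$\|\tu-Z\|^2\le(Cp/\sqrt n)\|\tu-Z\|$. Hence $F_n\le Cp/\sqrt n$ with probability
at least $1-e^{-p/2}$. This proves (ii) along those $n$ with $p_n\ge n^{1/4}$.
For the remaining $n$, \eqref{eq:crude} gives $F_n^2\le32n^{-1/8}$.

\subsubsection{Wilks phenomenon}

We have $\breve L(\tilde\theta)=\frac12\|Z\|^2+M$ and $\breve\xi=\Pi Z$. So
\eqref{eq:null} shows that $W_n=2M$. Inequality \eqref{eq:basic} with $w=Z$
yields
\begin{equation}\label{eq:sandwich}
0\le2g(Z)\le W_n\le2\sup g\le\tfrac{16}3\beta_n .
\end{equation}
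If $\beta_n\to0$, then $W_n\to0$. Otherwise $\beta_n\ge b>0$ along a subsequence.
Along it $p\to\infty$, and by the law of large numbers
\[
\frac{g(Z)}{\beta_n}
=\frac13\,\psi\Bigl(\frac{\ell\|\Pi Z\|}{\sqrt p}\Bigr)
\Bigl(\frac{\|Z\|}{\sqrt p}\Bigr)^3\mathbf 1\{Z\in B\}
\;\xrightarrow{\ \P\ }\;\frac13\,\psi\Bigl(\frac{\ell}{\sqrt2}\Bigr)>0 .
\]
So along this subsequence $W_n\ge b\,\psi(\ell/\sqrt2)/3$ with probability
tending to one. This proves (iii). \qed

\begin{remark}\label{rem:O}
The spread is not $o(p_n/\sqrt n)$. Taylor's formula along the first coordinate,
at $u=(\sqrt p/2,0,\dots,0)$, shows that any admissible $\delta$ satisfies
\[
\psi(\ell/2)\,\beta_n/24=g(u)\le\delta(r)\,p/8\qquad\text{for }r\ge\sqrt p/2 .
\]
For such $r$ we get
$\diamondsuit(r,x)\ge8\delta(r)r\ge\frac43\psi(\ell/2)\,p/\sqrt n$. A smaller
radius does not capture the estimator: if $p\to\infty$ and $p/n\to0$, then
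$\|\tu\|/\sqrt p\to1$ in probability by \eqref{eq:crude}.
\end{remark}

\begin{remark}
Claim (iii) also has a form that involves only distributions. The statistic
$T_n=2\{\breve L(\tilde\theta)-\breve L(\theta^*)\}$ equals $\|\Pi Z\|^2+W_n$,
where $\|\Pi Z\|^2\sim\chi^2_m$ and $W_n\ge0$. So the $1$-Wasserstein distance
between the law of $T_n$ and $\chi_m^2$ is exactly $\E W_n$. By (iii) and
\eqref{eq:sandwich}, it tends to zero if and only if $p_n^3/n\to0$.
\end{remark}

\end{document}
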